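# Finite tests for the coherency of two classes of monadic P-log programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic statements about P-log programs that must hold for every size of the domain and every database of input facts. The programs are *monadic*: each non-input attribute mentions the domain at most once, as its argument or as its value. Dynamic ranges and the principle of indifference are allowed. We treat two settings: tight programs with tree-shaped bodies over all databases, and arbitrary monadic programs over databases of bounded treewidth. In both, for any polynomial identity between query probabilities, one can compute finitely many inputs on which it suffices to test the identity. The same inputs serve for all admissible values of the program's probabilities. Hence it is decidable whether such a program, assumed to meet the standing conditions of P-log, is coherent on every input on which its probability function is defined. We also show that four neighbouring problems are undecidable.

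## 1 Introduction

This paper gives a method for establishing general properties of P-log programs automatically.

P-log was developed by Baral, Gelfond and Rushton (2009) to combine answer set programming with causal probability. Its central correctness property is *coherency*: the causal probabilities written in a program should equal the conditional probabilities that the program defines. They proved that causally ordered, unitary programs are coherent. Balai, Gelfond and Zhang (2019) gave another sufficient condition.

These conditions are not necessary, and they concern one ground program at a time. A knowledge base, however, is meant to be reused with any number of doors, dice or valves. In discussing the Monty Hall problem, Baral et al. remark that their interpreter evaluates particular instances but cannot prove a general result.

Consider the following program, whose input is a graph.

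$$
\begin{array}{l}
red : dom \to boolean.\\
random(red(X)). \qquad pr(red(X))=\theta.\\
\leftarrow edge(X,Y),\ red(X),\ red(Y).\\
\leftarrow edge(X,Y),\ \neg red(X),\ \neg red(Y).
\end{array}
$$

The constraints eliminate outcomes of random selections, so the program is not causally ordered. For $\theta=1/2$ it is nevertheless coherent on every graph on which it defines probabilities, by the symmetry of the two colours. For any other $\theta\in(0,1)$, a single edge shows that it is incoherent. One small test thus settles a question about all graphs.

We prove that a finite test of this kind can be computed for every monadic program in either of two settings:

* the program is tight and its bodies are tree-shaped, while the input is an arbitrary database;
* the rules are arbitrary, recursion included, while the input has bounded treewidth.

The test applies to any polynomial identity between probabilities, on the inputs where these are defined. It therefore also decides equivalence of queries, conditional independence, and the validity of a given adjustment formula for an action. The probabilities in the program may be left as parameters. In that case we obtain equations that are necessary and sufficient for admissible parameter values to be coherent.

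The first setting has an unexpected feature. Whether a program has a possible world on every input is undecidable there. Whether its probabilities are coherent wherever they exist is decidable.

The proof squares the error in the proposed identity and sums it over all inputs of each size. The identity holds exactly when the resulting sequence is zero. Summing uniformly over databases produces terms such as $2^{n^2}$, which satisfy no linear recurrence with polynomial coefficients. We sum instead over *codes* for databases, in which facts may be repeated and the occurrences of each object are ordered. For these codes the sequence satisfies a recurrence that can be computed, even when weights are divided by the sizes of dynamic ranges.

Section 2 defines monadic programs and Section 3 defines their laws. Section 4 states the results. Sections 5 and 6 discuss other work and open questions. The proofs are in Appendix I, and Appendix II collects the facts about power series that they use.

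## 2 Syntax of monadic programs

We use the semantics of Baral et al. (2009). The possible worlds of a ground program $\Pi$ are the answer sets of a logic program $\tau(\Pi)$. This contains the regular rules, the axioms for actions and observations, and the axioms
$$\neg a(\bar t,Y_1)\leftarrow a(\bar t,Y_2),\ Y_1\neq Y_2. \tag{1}$$
A random selection rule becomes a disjunction of the values of its attribute term, with a constraint keeping the value in the dynamic range.

The weight $\hat\mu(W)$ of a world $W$ is the product of the causal probabilities of its randomly selected atoms. Such a probability is $v$ if a $pr$-atom assigning $v$ applies in $W$. Otherwise it is $(1-\alpha)/\beta$, where $\alpha$ is the total probability assigned to possible values of the attribute term and $\beta$ is the number of possible values left unassigned. If the total weight is positive, normalization gives the probability function $P_\Pi$.

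**Definition 1** [Inputs]
We leave one sort, $dom$, unspecified, and fix finitely many *input relations* on it and finitely many *names* for its objects. Some argument positions of input relations may be declared *keys*.

An *input* $D$ consists of a nonempty finite set of objects, a set of facts for each input relation, and an object for each name. Distinct facts of a relation must differ in each of its key positions. The *treewidth* of $D$ is that of the graph joining objects which occur in a common fact. □

Unary input relations can divide $dom$ into subsorts. Keys let the input describe functions, such as the two ends of a valve.

**Definition 2** [Monadic programs]
A P-log program with variables is *monadic* if:

1. all sorts other than $dom$ are fixed and finite, and the only terms of sort $dom$ are variables and names;
2. input relations occur in no head, and $dom$ occurs at most once in the declaration of any other attribute;
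3. the name of a selection rule contains no variable other than the arguments of its attribute.

Bodies may contain inequalities $X\ne Y$. The number in a $pr$-atom is a rational or one of finitely many parameters $\theta=(\theta_1,\dots,\theta_p)$. An action or observation is either ground or applied to all members of a unary input relation. We write $\Pi(D)$ for the ground program obtained from $\Pi$ and the input $D$. □

After grounding the fixed sorts, only three kinds of attribute remain. With $c$ a fixed sort, they are *flags* $a:c$, *features* $a:dom\to c$, and *pointers* $a:dom$. All three may be random, and the dynamic range of a pointer may depend on other random attributes. Every non-input predicate of $\tau(\Pi)$ now has at most one argument. We count $p$ and $\neg p$ as different predicates.

**Definition 3** [Tight and tree-shaped programs]
A monadic program is *tight* if the positive dependency graph on the predicates of $\tau(\Pi)$ is acyclic.

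A *link* in a body is an input atom of arity at least two, or an inequality between variables. The body is *tree-shaped* if no link is negated and the following multigraph is a forest. Its nodes are the variables and the links, and it has one edge for each occurrence of a variable in a link. A program is *tree-shaped* if the bodies of all its rules and $pr$-atoms are. □

Tightness permits cycles through default negation and through $pr$-atoms. A tight program may thus have many worlds, or none, for a given outcome of its random selections.

**Definition 4** [The two settings]
Each setting specifies a class of programs and a class $\mathcal C$ of inputs.

* *Setting A.* The programs are monadic, tight and tree-shaped. $\mathcal C$ is the class of all inputs.
* *Setting B.* The programs are monadic. $\mathcal C$ is the class of inputs of treewidth at most a given $w$ which satisfy a given sentence of monadic second-order logic (MSO). □

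The program in the introduction belongs to Setting A. The shuttle rules displayed by Baral et al. define pressurization recursively. With a fixed number of time steps, they belong to Setting B over networks of bounded treewidth. Setting B also covers processes with finitely many finite-valued fluents on a timeline of arbitrary length.

## 3 Laws of P-log programs

Baral et al. impose three standing conditions on programs. In each possible world, at most one selection rule applies to an attribute term, at most one $pr$-atom applies to a value, and no probability is assigned outside the dynamic range. We call a real vector $\theta$ *admissible* for $\Pi$ if, for every $D\in\mathcal C$, the program $\Pi(D)$ meets these conditions and has no negative causal probability.

**Definition 5** [Laws]
Let $\Pi_1,\dots,\Pi_m$ be programs of one setting with a common class $\mathcal C$. Let $A_i$ be a formula built with conjunction and disjunction from ground extended literals of $\Pi_i$ and inequalities between names. A *law* is an equation
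$$E\bigl(\theta,\ P_{\Pi_1(D)}(A_1),\dots,P_{\Pi_m(D)}(A_m)\bigr)=0, \tag{2}$$
where $E$ is a polynomial with rational coefficients. It *holds on* $D$ if (2) is true or one of the probability functions is undefined. A vector $\theta$ is admissible for the law if it is admissible for each $\Pi_i$. □

Since names are interpreted by the input, they act as universally quantified variables. Constraints can be used to exclude invalid inputs, on which every law then holds vacuously.

**Example 1** [Monty Hall with any number of doors]
The player makes a first choice, the host opens a door, and the player makes a second choice at random among the remaining doors.

$$
\begin{array}{l}
prize,\ first,\ open,\ second : dom.\\
free(X)\leftarrow not\ prize=X,\ not\ first=X.\\
other(X)\leftarrow not\ open=X,\ not\ first=X.\\
random(prize).\qquad random(open:\{X:free(X)\}).\\
random(first).\qquad random(second:\{X:other(X)\}).\\
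stay\leftarrow prize=X,\ first=X.\\
switch\leftarrow prize=X,\ second=X.
\end{array}
$$

This program belongs to Setting A. It has possible worlds exactly when there are $n\ge3$ doors, and then $P(stay)=1/n$. The general solution $P(switch)=(n-1)/(n(n-2))$ is expressed by the law
$$P(switch)\,\bigl(1-2P(stay)\bigr)=P(stay)\,\bigl(1-P(stay)\bigr).\qquad\Box$$

**Example 2** [Independence and actions]
Independence of $A$ and $B$ given $C$ is the law
$$P(A\wedge B\wedge C)\,P(C)=P(A\wedge C)\,P(B\wedge C).$$
The claim that doing $l$ and observing $l$ have the same effect on $A$ is the law
$$P_{\Pi\cup\{do(l)\}}(A)\,P_\Pi(l)=P_\Pi(A\wedge l).$$
Adjustment for finitely many flags, as in Simpson's paradox, also gives a law once denominators are cleared. □

Let $\Pi$ have no actions or observations, and suppose that $P=P_{\Pi(D)}$ is defined. Observations only remove worlds, so coherency of $\Pi(D)$ means the following. For each ground selection rule $r$ with body $K$, and each ground atom $pr_r(a(\bar t)=y\mid_c B)=v$,
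$$P\bigl(a(\bar t)=y\wedge B\wedge K\bigr)=v\,P(B\wedge K). \tag{3}$$

**Definition 6** [Coherency on a class]
$\Pi$ is *coherent on* $\mathcal C$ if $\Pi(D)$ is coherent for every $D\in\mathcal C$ for which $P_{\Pi(D)}$ is defined. □

## 4 Proving coherency and other laws

The proofs of the following theorems are in Appendix I.

**Theorem 1** [Finite test]
There is an algorithm which, given a law in Setting A or Setting B, computes a number $M$ with the following property. For every admissible $\theta$, if the law holds on all inputs in $\mathcal C$ with at most $M$ objects, then it holds on all inputs in $\mathcal C$. □

An interpreter for ground programs can therefore prove a general law, such as that of Example 1, by finitely many runs.

**Theorem 2** [Necessary and sufficient conditions for coherency]
Given a program $\Pi$ without actions or observations, in Setting A or Setting B, one can compute finitely many polynomials in $\mathbb Q[\theta]$ such that, for admissible $\theta$, $\Pi$ is coherent on $\mathcal C$ if and only if they all vanish at $\theta$.

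In particular, coherency on $\mathcal C$ is decidable for admissible rational probabilities. It is also decidable whether coherency holds throughout a given set of admissible parameters defined by polynomial inequalities over $\mathbb Q$. □

For the program in the introduction, the resulting equations are equivalent to $\theta(1-\theta)(1-2\theta)=0$.

The last theorem explains several of our restrictions.

**Theorem 3** [Limits]
Each of the following problems is undecidable.

1. In Setting A, with only unary input relations, whether $P_{\Pi(D)}(A)\ge P_{\Pi(D)}(B)$ for all $D$.
2. In Setting A, whether $P_{\Pi(D)}$ is defined for all $D$.
3. Whether a tight monadic program, not required to be tree-shaped, is coherent on the class of all inputs.
4. Whether a tight program with Boolean attributes of up to two $dom$ arguments is coherent on the class of inputs that have no relations. □

## 5 Relation with other work

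### 5.1 Coherency and lifted inference

The closest earlier results are the sufficient conditions of Baral et al. (2009) and Balai et al. (2019). They apply to ground programs of any arity. Theorem 2 is restricted to our two settings, but it is exact and covers infinitely many ground programs at once. Ferradini, Gitton and Vilasini (2025) and Dourdent et al. (2026) characterize related consistency properties of a single finite cyclic causal model.

Lifted inference computes probabilities in time polynomial in the domain size for two-variable theories (Van den Broeck, Meert and Darwiche 2014; Kuželka 2021). It answers a query for a given size, whereas Theorem 1 settles an identity for all sizes and databases. We know of no earlier decision procedure of this kind for P-log.

### 5.2 Identities between counting functions

Deciding equivalence through a generating series, with a sum of squares to prevent cancellation, is an established method in automata theory (see Salomaa and Soittola 1978). Zeilberger (1990) used D-finite series to prove identities. Bostan, Carayol, Koechlin and Nicaud (2020) used them to decide inclusion of weakly unambiguous Parikh automata. Our treatment of Setting B combines these ideas with the tree automata of Arnborg, Lagergren and Seese (1991).

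For arbitrary graphs, finite tests are known for the equality of weighted homomorphism counts (Lovász 2006; Cai and Govorov 2021). Dynamic ranges take us outside that class, because they divide the weight of a world by the size of a random set. The main new step here is the choice of codes that makes the generating series D-finite in Setting A. It uses the familiar pairing of half-edges from graph enumeration (Bender and Canfield 1978).

Part 1 of Theorem 3 adapts the argument of Ioannidis and Ramakrishnan (1995) for containment of queries under bag semantics.

## 6 Conclusion and future work

For two classes of monadic programs, coherency and all other polynomial laws reduce to finitely many ground instances.

We have not bounded $M$ or the running time, and we make no claim that the procedure is practical. We do not know whether tightness can be removed from Setting A. We also leave open the case in which every object selects a neighbour from its own dynamic range of unbounded size.

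## 7 Appendix I: Proofs of major theorems

In this appendix we treat names as unary relations. A *structure* is like an input, except that these relations need not be singletons. Each occurrence of a name in a body is replaced by a fresh variable belonging to the corresponding relation. This preserves tree shape.

### 7.1 Counting functions

**Definition 7** [Local formulas]
*Local formulas* express properties of an object $x$. They are generated from unary input relations, names and set variables by Boolean operations and two constructs.

* For an input relation $r$ of arity $k\ge2$, the *modal formula* $\langle r,i\rangle(\varphi_1,\dots,\varphi_k)$ holds at $x$ if there is a fact $r(x_1,\dots,x_k)$ with $x_i=x$ such that $\varphi_l$ holds at $x_l$ for every $l$.
* The *threshold formula* $\#\varphi\ge c$ holds if at least $c$ objects satisfy $\varphi$. Its truth does not depend on $x$.

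A *condition* in Setting A says that every object satisfies a given local formula. A condition in Setting B is an MSO formula whose free variables are set variables. □

**Definition 8** [Counting functions]
A *basic sum* is a function on structures of the form
$$F(D)=\sum_{X_1,\dots,X_s}\ \prod_{j=1}^s\rho_j(|X_j|), \tag{4}$$
where the sum is over the tuples of sets of objects that satisfy a given condition. Each $\rho_j(k)$ is one of
$$g^k\ \ (g\in\mathbb Q[\theta]),\qquad k,\qquad 1/k,\qquad [k\ge c],\qquad [k<c].$$
Brackets denote indicators, and we put $1/k=0$ at $k=0$. A *counting function* is a $\mathbb Q[\theta]$-linear combination of basic sums. □

Counting functions are effectively closed under products: rename the set variables apart and conjoin the conditions. A basic sum is unchanged if we add a set variable of weight $1$ that is determined by the others.

**Lemma 1** [Weights are counting functions]
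Given $\Pi$ and $A$ in either setting, one can compute a counting function that vanishes on structures that are not inputs satisfying the MSO sentence (if there is one) and, for $D\in\mathcal C$ and admissible $\theta$, equals
$$S_{\Pi,A}(D)=\sum_{W\text{ a world of }\Pi(D),\ W\vdash A}\hat\mu(W).$$

**Proof.** Represent a candidate world $W$ by one set variable for each non-input predicate of $\tau(\Pi)$. A predicate without arguments is represented by a set that must be empty or contain all objects.

*Worlds in Setting B.* $W$ is an answer set if it is consistent, satisfies the rules, and has no proper subset satisfying the reduct. All non-input predicates have at most one argument, so this is an MSO condition. The disjunction over the values of a pointer is an existential quantifier.

*Worlds in Setting A.* First consider a tree-shaped body in which all variables but at most one are existentially quantified. We claim that it is equivalent to a local formula. Root each component at a variable, using the free variable for its component, and translate from the leaves upwards. An input atom gives a modal formula. An inequality is translated by
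$$\exists y\,(y\ne x\wedge\psi(y))\iff(\#\psi\ge2)\ \vee\ \bigl(\#\psi\ge1\wedge\neg\psi(x)\bigr).$$
A component without the free variable gives a formula $\#\psi\ge1$. This proves the claim. The bodies added by $\tau$, including that of (1), are tree-shaped.

For a finite tight disjunctive program, a consistent set $W$ is an answer set if and only if it satisfies the rules and is *supported*: each of its literals is the only true head literal of some rule with a true body (Lee and Lifschitz 2003). Our disjunctive heads list the values of a single attribute term. By (1) and consistency, at most one of these is true, so the word "only" may be omitted. By the claim, consistency, satisfaction and support are now all local conditions.

In both settings we add to the condition that $A$ holds and that each name is a singleton. In Setting B we also add the keys and the MSO sentence defining $\mathcal C$.

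*Weights.* The factor contributed by a feature $a$ at an object $x$ is determined by:

* the value of $a(x)$, and whether it is fixed by an action;
* the selection rule that applies, and the values that are possible;
* the $pr$-atom schema that applies to each value.

There are finitely many combinations of these data. Each is definable in the logic of the setting and determines a factor $g\in\mathbb Q[\theta]$. Introduce a set variable for the objects having each combination, and give it weight $g^k$. When several schemas apply, use the first in a fixed order. Under the standing conditions this convention changes nothing.

For a flag, split the sum into the corresponding finitely many cases. Its factor is constant in each case.

For a pointer, split according to the selection rule that applies, the presence of an action, whether the pointer's value is possible, and the first $pr$-atom schema that applies to that value. In each case the factor is $1$, an assigned probability $v_j$, or the default probability
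$$\frac{1-\sum_j v_j|Y_j|}{|Y|}.$$
Here $Y_j$ is the set of possible values assigned a probability by schema $j$, and $Y$ is the set of unassigned possible values. These sets are definable. In the default case $Y$ contains the pointer's value, so it is nonempty. Introducing them as set variables and expanding the numerator gives a linear combination of basic sums.

Every auxiliary set is determined by $W$, so each world is counted once. □

### 7.2 Summing over all inputs

The next lemma uses the terminology of Appendix II.

**Lemma 2** [Codes]
In either setting there is an effective family of *codes*. Each code $\kappa$ has a size $|\kappa|$, has a positive rational weight $\omega(\kappa)$, and describes a structure $D_\kappa$. Moreover:

1. There are finitely many codes of each size, and $D_\kappa$ has at most $|\kappa|$ objects.
2. Every input in $\mathcal C$ is described by a code, up to isomorphism. In Setting A every $D_\kappa$ respects the keys. In Setting B every $D_\kappa$ has treewidth at most $w$.
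3. For every counting function $F$ and every prime ideal $\mathfrak p\subset\mathbb Q[\theta]$, the series
$$\sum_\kappa\omega(\kappa)\,F(D_\kappa)\,z^{|\kappa|}, \tag{5}$$
reduced modulo $\mathfrak p$, is effectively D-finite over the fraction field of $\mathbb Q[\theta]/\mathfrak p$.

**Proof.** By linearity it suffices to prove (3) for a basic sum (4). Put
$$R(y)=\prod_{j=1}^s\ \sum_{k\ge0}\rho_j(k)\,y_j^k.$$
Each factor is rational or equals $-\log(1-y_j)$. Thus $R$ is effectively D-finite, also after reduction modulo $\mathfrak p$.

**Setting A.** A code consists of:

* a number $n\ge1$ and the unary relations on $\{1,\dots,n\}$;
* for each relation $r$ of arity at least two, a list of $e_r$ tuples, with repetitions allowed;
* for each object, a linear order on its occurrences in these lists.

An occurrence is specified by a relation, an entry of its list, and an argument position. No object may occur twice in the same key position of the same relation. The structure $D_\kappa$ has the listed tuples as its facts. The size of the code is $n$ plus the total number of occurrences, and its weight is $1/\prod_r e_r!$. Properties (1) and (2) are immediate. We prove (3) in four steps.

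*Step 1: removing thresholds.* Sum over all guesses of truth values for the threshold subformulas of the condition. For a given guess, replace each of them by its guessed value. For each subformula $\#\psi\ge c$, add a set variable defined by $\psi$ with the same replacements made inside $\psi$. Give this variable weight $[k\ge c]$ or $[k<c]$, according to the guess.

For each tuple of the original sets, the correct guess acquires the factor $1$. An incorrect guess acquires the factor $0$ from an innermost incorrectly guessed subformula. We may therefore assume that the condition says that all objects satisfy $\varphi$, where $\varphi$ contains no thresholds.

*Step 2: types.* Let $\Phi$ consist of the subformulas of $\varphi$, all unary relations and all set variables. A *type* is a subset $t\subseteq\Phi$ that respects the Boolean connectives and contains $\varphi$. A *fact type* is a tuple $\sigma=(r,t_1,\dots,t_k)$, where $k=k(\sigma)\ge2$ is the arity of $r$. A *letter* is a pair $(\sigma,i)$ with $1\le i\le k$. This letter *witnesses* $\langle r,i\rangle(\varphi_1,\dots,\varphi_k)$ if $\varphi_l\in t_l$ for all $l$.

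For a type $t$, let $L_t$ be the set of words such that:

* each letter $((r,t_1,\dots,t_k),i)$ has $t_i=t$;
* for each key, at most one letter has that relation and position;
* the modal formulas of $\Phi$ witnessed by some letter are exactly those in $t$.

This is a regular language, and an automaton for it can be constructed.

Now assign a type $t(x)$ to each object of a code, in agreement with the code's unary relations. Each occurrence receives a letter, determined by its position and the types of the objects in its tuple. Reading the occurrences of $x$ in their order gives a word. Call the assignment *correct* if this word lies in $L_{t(x)}$ for every $x$.

Given a correct assignment, let $X_j$ be the set of objects whose type contains the $j$th set variable. Induction on formulas shows that $t(x)$ is precisely the set of members of $\Phi$ true at $x$. Repeated tuples do not affect this, since modal formulas only assert existence. Conversely, sets satisfying the condition give a correct assignment by taking the true types. Hence correct assignments correspond bijectively to the terms of $F(D_\kappa)$.

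*Step 3: counting codes.* The *skeleton* of a code with a correct assignment is the sequence, for $x=1,\dots,n$, of the pairs consisting of $t(x)$ and the word of $x$.

Consider any nonempty sequence of pairs, each consisting of a type $t$ and a word in $L_t$. For it to be a skeleton, the letters $(\sigma,1),\dots,(\sigma,k(\sigma))$ must occur equally often for every $\sigma$, say $f_\sigma$ times. Suppose that they do. Then $e_r$ is the sum of $f_\sigma$ over the fact types of $r$, and the codes with this skeleton are obtained by two choices.

First, choose which entries of the lists have which fact type. There are $\prod_r e_r!/\prod_\sigma f_\sigma!$ ways to do so. Second, for each $(\sigma,i)$, choose a bijection from the entries of type $\sigma$ to the places where the letter $(\sigma,i)$ stands. There are $\prod_\sigma(f_\sigma!)^{k(\sigma)}$ ways to do so.

These choices determine the tuples and the orders of occurrences, and each code with the skeleton arises exactly once. The total weight of these codes is therefore
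$$\prod_\sigma(f_\sigma!)^{k(\sigma)-1}. \tag{6}$$

*Step 4: the series.* Introduce a variable $u_{\sigma,i}$ for each letter. Let $\hat L_t$ be the sum of the words of $L_t$, with each letter $(\sigma,i)$ replaced by the commuting monomial $z\,u_{\sigma,i}$. It is a computable rational series. Let $y^t$ be the product of the $y_j$ for which $t$ contains the $j$th set variable. Put
$$U=z\sum_t y^t\hat L_t,\qquad C=\frac{U}{1-U}.$$
The rational series $C$ counts the nonempty sequences considered in Step 3. In each of its monomials, every exponent is at most the exponent of $z$. Also put
$$H=R(y)\prod_\sigma\ \sum_{f\ge0}(f!)^{k(\sigma)-1}\bigl(u_{\sigma,1}\cdots u_{\sigma,k(\sigma)}\bigr)^f.$$
Write $G$ for the factor belonging to $\sigma$, and let $v=u_{\sigma,1}\cdots u_{\sigma,k(\sigma)}$. For each $i$, with $\delta=u_{\sigma,i}\,\partial/\partial u_{\sigma,i}$, we have
$$G-v\,(\delta+1)^{k(\sigma)-1}G=1.$$
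Applying $\delta$ gives a homogeneous differential equation. Hence $H$ is effectively D-finite.

The coefficient of $H$ is zero on sequences whose letter counts do not match. On the others it is (6) multiplied by $\prod_j\rho_j(|X_j|)$. By Steps 2 and 3, the series (5) equals the pairing $\langle C,H\rangle$ of Lemma 3. That lemma completes the proof for Setting A.

**Setting B.** The structures of treewidth at most $w$ are the images of a regular set of labelled binary trees under an effective MSO interpretation, whose objects are nodes of the tree (Arnborg et al. 1991; Courcelle and Engelfriet 2012). Take these trees as codes. The size of a code is its number of nodes, and its weight is $1$. This gives (1) and (2).

Annotate each node with a vector $b\in\{0,1\}^s$ recording membership in $X_1,\dots,X_s$. Nodes that are not objects carry the zero vector. By the theorem of Thatcher and Wright (1968), one can construct a deterministic bottom-up automaton accepting exactly the annotated codes that satisfy the condition.

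Let $C_q(z,y)$ count the annotated trees on which the automaton reaches state $q$, with $z$ marking nodes and $y_j$ marking members of $X_j$. By determinism,
$$C_q=\sum_{(a,b)\to q}z\,y^b\ +\sum_{(a,b)(q_1,q_2)\to q}z\,y^b\,C_{q_1}C_{q_2},$$
where the sums range over the leaf transitions and the inner transitions. The sum $C$ of the $C_q$ over accepting states is effectively D-finite by Proposition 1. The series (5) equals $\langle C,R\rangle$, and Lemma 3 applies again. □

### 7.3 Proofs of the theorems

**Proof of Theorem 1.** For the law (2), let $S_i$ be the counting function given by Lemma 1 for $\Pi_i$ and $A_i$. Let $Z_i$ be the one for $\Pi_i$ and a formula true in every world. With $d$ the total degree of $E$, put
$$\Delta=(Z_1\cdots Z_m)^{d+1}\,E(\theta,S_1/Z_1,\dots,S_m/Z_m).$$
This is a polynomial in $\theta$, the $S_i$ and the $Z_i$, and it is divisible by $Z_1\cdots Z_m$. In particular it is a counting function.

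Let $\theta$ be admissible and $D\in\mathcal C$. The function $P_{\Pi_i(D)}$ is undefined exactly when $Z_i(D)=0$. Hence the law holds on $D$ if and only if $\Delta(D)$ vanishes at $\theta$. On coded structures outside $\mathcal C$, $\Delta$ is zero. Define
$$T_N=\sum_{|\kappa|=N}\omega(\kappa)\,\Delta(D_\kappa)^2\ \in\ \mathbb Q[\theta].$$
The weights are positive. So for real $\theta$, we have $T_N(\theta)=0$ if and only if $\Delta(D_\kappa)$ vanishes at $\theta$ for every code of size $N$.

For $M=1,2,\dots$, compute the minimal prime ideals over $I_M=(T_1,\dots,T_M)$, which is possible by Gianni, Trager and Zacharias (1988). For each such prime $\mathfrak p$, decide whether $\sum_NT_Nz^N$ vanishes modulo $\mathfrak p$. This can be done by Lemma 2, applied to $\Delta^2$, and Proposition 2. Stop at the first $M$ for which every such prime passes the test.

By Hilbert's basis theorem, some $I_M$ contains all the $T_N$, so the procedure stops. When it does, every $T_N$ belongs to every minimal prime over $I_M$, and hence to the radical of $I_M$.

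Suppose now that $\theta$ is admissible and that the law holds on all inputs in $\mathcal C$ with at most $M$ objects. Then $T_1,\dots,T_M$ vanish at $\theta$, and so every $T_N$ does. Since every input in $\mathcal C$ has a code, the law holds on all of them. □

**Proof of Theorem 2.** Take a $pr$-atom schema and the selection rule it names. Identify the arguments of their common attribute and keep their other variables distinct. Replace the variables by fresh names. Equation (3) then becomes a law. As the names range over all objects, this law ranges over all ground instances of (3). Adding names does not change treewidth.

Thus coherency on $\mathcal C$ is a finite conjunction of laws. For each of them, the preceding proof computes polynomials $T_1,\dots,T_M$ whose vanishing at an admissible $\theta$ is equivalent to the law holding throughout $\mathcal C$. The last assertion follows from Tarski's decision procedure for the real field. □

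**Proof of Theorem 3.**

*Part 1.* Let $p\in\mathbb Z[x_1,\dots,x_k]$ be nonconstant. Write $p^2-1$ as a signed sum of $m$ monic monomials, with repetitions, of degree at most $d$. Use unary input relations $u_1,\dots,u_k$ and a name $o$.

The program selects one of the $m$ summands, and pointers $b_1,\dots,b_d$, all uniformly. A summand with monomial $x_{j_1}\cdots x_{j_e}$ *succeeds* if $u_{j_l}(b_l)$ holds for $l\le e$ and $b_l=o$ for $l>e$. Let $A$ say that the selected summand is positive and succeeds, and let $B$ say that it is negative and succeeds. Both are defined by rules without links. On an input with $n$ objects,
$$P(A)-P(B)=\frac{p(|u_1|,\dots,|u_k|)^2-1}{m\,n^d}.$$
This is nonnegative on all inputs exactly when $p$ has no zero in $\mathbb N^k$, which is undecidable (Matiyasevich 1970).

For the remaining parts we use the undecidability of finite satisfiability for sentences
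$$\forall x\exists y\,\psi\ \wedge\ \forall x\forall y\forall z\,\chi, \tag{7}$$
where $\psi$ and $\chi$ are quantifier-free and use unary and binary relations (Börger, Grädel and Gurevich 1997, Chapter 3). We may assume that $\psi$ is an atom $s(x,y)$, by adding a new relation $s$ and conjoining $s(x,y)\to\psi$ to $\chi$.

*Part 2.* Take the relations of (7) as input relations, and select pointers $b_1,b_2,b_3$ uniformly. For each atom of $\chi$, define a flag recording its truth at the selected objects. A binary atom uses the tree-shaped body $b_i=X,\ b_j=Y,\ r(X,Y)$, even when $i=j$. Another flag records whether $b_1$ has an $s$-successor. Add constraints on these flags requiring that $b_1$ has no successor or that $\chi(b_1,b_2,b_3)$ is false.

This program belongs to Setting A, and all its worlds have positive weight. It has a world on $D$ exactly when $D$ is not a model of (7).

*Part 3.* With the same input relations, use the rules
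$$ok(X)\leftarrow s(X,Y).\qquad\leftarrow not\ ok(X).$$
Add one constraint for each clause in a conjunctive normal form of $\chi$. Finally add a Boolean flag $a$ with the statements
$$random(a).\qquad a.\qquad pr(a)=1/2.$$
These three statements are an incoherent example of Baral et al. The program has a world exactly on the models of (7), and there $P(a)=1$. It is therefore coherent on the class of all inputs exactly when (7) has no finite model.

*Part 4.* Use the program of Part 3, with the relations of (7) declared as random Boolean attributes. It has a world on a set of $n$ objects exactly when (7) has a model of size $n$, and it is then incoherent. □

## 8 Appendix II: D-finite series

Let $\mathbb K$ be an explicitly presented, finitely generated extension of $\mathbb Q$. A formal power series over $\mathbb K$ is *D-finite* if, for each variable, it satisfies a nonzero homogeneous linear differential equation in that variable, with coefficients polynomial in all the variables. It is *effectively* D-finite if we can compute such equations and any desired coefficient. Convergence is not required.

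The *diagonal* of a series in two of its variables keeps the terms in which their exponents agree and merges the two variables. The *Hadamard product* of two series multiplies corresponding coefficients.

**Proposition 1** [Closure properties]
Rational series are effectively D-finite. So are the components of the unique solution of a finite system $C_q=z\,Q_q(y,C)$ with polynomial $Q_q$. Effectively D-finite series are effectively closed under sums, products, diagonals and Hadamard products. □

The solutions of these systems are effectively algebraic (Kuich and Salomaa 1986). For the remaining statements see Lipshitz (1988; 1989), whose proofs construct the equations by linear algebra.

**Proposition 2** [Zero test]
It is decidable whether an effectively D-finite series in one variable is zero.

**Proof.** Its differential equation gives a recurrence $\sum_{i=0}^r p_i(N)\,t_{N+i}=0$ for the coefficients, with $p_r\ne0$. The integer roots of $p_r$ can be computed. Beyond them, each coefficient is a linear combination of earlier ones. It therefore suffices to inspect a computable initial segment. □

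**Lemma 3** [Pairing]
Let $C=\sum c(N,k)\,z^Ny^k$ and $H=\sum h(k)\,y^k$ be effectively D-finite, where $k$ ranges over $\mathbb N^s$. Suppose that $c(N,k)=0$ unless every $k_j\le N$. Then
$$\langle C,H\rangle=\sum_N z^N\sum_k c(N,k)\,h(k)$$
is effectively D-finite.

**Proof.** Take the Hadamard product of $C$ with $H/(1-z)$ and multiply it by $\prod_j(1-y_j)^{-1}$. The coefficient of $z^Ny_1^N\cdots y_s^N$ in the result is $\sum_kc(N,k)h(k)$. Thus $\langle C,H\rangle$ is an iterated diagonal, and Proposition 1 applies. □
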